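# The Detection Boundary for Functional Connectivity Between Estimated Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region-level analyses of brain imaging data often reduce each region to $q$ principal components and then look for a correlated pair. Existing optimality theory treats the components as observed. With $n$ scans it gives the separation rate $(\log q/n)^{1/2}$. We study the problem in which only the voxels are observed. For general covariance spectra, we show that the minimax rate is governed by an explicit mixing number of each region, and we give an adaptive test with finite-sample level that attains it. When the eigenvalues decay like $k^{-\gamma}$, we find the exact boundary for a single connection. It equals $2(\log q/n)^{1/2}$ for $q$ well below $n^{1/2}$, and $\sqrt2\,\pi q/(\gamma n)$ for $q$ well above $n^{1/2}$. The maximum correlation test is optimal in the first regime and loses a polynomial factor in the second. Beyond $q\approx n^{3/4}$, it can miss a correlation arbitrarily close to one while the optimal boundary still tends to zero.

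## 1. Introduction

A functional brain network records which anatomic regions have dependent activity. In an fMRI study, each region contains hundreds or thousands of voxels, observed over a few hundred scans at most. The voxels are therefore usually compressed by principal component analysis (PCA) before any test is applied.

Xie and Kang (2016) proposed keeping $q$ components per region and rejecting independence when the largest sample cross-correlation is large. They proved that this test attains the minimax rate $(\log q/n)^{1/2}$. Their theory takes the components as given, whereas their application estimates up to 36 components from 72 to 310 scans. When neighboring eigenvalues are close, one population component spreads over many sample components, and a sparse connection is no longer sparse in the data. This leaves open which connections can be detected from the voxels, and by which test.

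Two lines of work bear on this question. Perturbation theory describes PCA when individual eigenvectors can be estimated (Jirak and Wahl, 2023). For polynomially decaying eigenvalues, this covers indices up to about $n^{1/2}$. Random matrix theory gives thresholds for correlations of constant size when the dimensions are proportional to $n$. Bao et al. (2019) treated sample canonical correlations, and Li (2025) treated correlated spiked models. Du, Hu and Lepsveridze (2026) obtained optimal tests and matching lower bounds for identity and spiked covariances. These results do not cover vanishing correlations between components that PCA mixes with a growing number of neighbors.

In this article, we determine the minimax rate in that regime for general spectra, and the exact constant for power laws. The lower bounds apply to every test based on the voxels, including tests that know the spectra. Their main step shows that, even after much side information is revealed, a population component remains almost uniformly oriented within short blocks of sample components.

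Several ingredients are borrowed. The resolvent argument follows Silverstein and Bai (1995) and Erdős, Schlein and Yau (2009), with a criterion from Biane (1997). Cauchy profiles of eigenvector overlaps were found for deformed Wigner matrices by Allez and Bouchaud (2014) and Benigni (2020). Our second test uses weights of the kind developed for heteroscedastic matrix denoising (Zhang and Mondelli, 2024), and we bound its null value by Gaussian comparison, as in Du et al. (2026). The sub-Gaussian second moment method is that of Perry et al. (2018).

Section 2 sets out the model and Section 3 describes the tests. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Model and Hypotheses

Region $v\in\{1,\dots,p\}$ has $V_v$ voxels, whose signals form an $n\times V_v$ matrix $X_v$. Scans are independent and identically distributed, jointly Gaussian across regions, and centered. Unknown means can be removed at the cost of one scan. Write the within-region covariance as
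$$\Sigma_{vv}=U_v\Lambda_vU_v^T,\qquad \Lambda_v=\mathrm{diag}(\lambda_{v,1}\ge\dots\ge\lambda_{v,V_v}>0).$$
The *population components* are the columns of $Z_v=X_vU_v\Lambda_v^{-1/2}$. They are unobserved because $U_v$ is unknown.

Let $\Upsilon$ be the correlation matrix between the population components of regions $s$ and $t$. We test
$$H_{0,st}:\Upsilon=0\qquad\text{versus}\qquad H_{1,st}:\max_{i,j\le q}|\Upsilon_{ij}|\ge\rho .$$
For given spectra, let $\mathcal U(\rho)$ be the set of all laws in $H_{1,st}$, with $U_s$, $U_t$ and the other entries of $\Upsilon$ arbitrary. Let $\mathcal S(\rho)\subset\mathcal U(\rho)$ consist of the *single connections*, for which $\Upsilon$ has exactly one nonzero entry, of modulus less than one.

The *sample components* are the left singular vectors of $X_v$, ordered by decreasing singular value. The right singular vectors are the *loadings*. Let $\hat\Upsilon$ be the matrix of inner products between the sample components of the two regions.

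Test I of Xie and Kang (2016) rejects for large values of
$$T^{I}=n\max_{i,j\le q}\hat\Upsilon_{ij}^2 .$$
We calibrate it by the Bonferroni bound. As $q\to\infty$, this critical value and theirs are both $(4+o(1))\log q$. Their Test II coincides with Test I here, because sample components within a region are orthogonal.

## 3. Testing Procedures

Neither of the following tests uses the population spectra, $q$ or $\rho$.

### 3.1 Test A: Split-Sample Block Testing

Fix an integer $k_0$. Divide the scans into $2k_0$ training parts of size $n_0=\lfloor n/(4k_0)\rfloor$ and a testing part of size $n_1\ge n/2$. For each $k\le k_0$, compute the loadings of region $s$ on part $k$ and those of region $t$ on part $k_0+k$.

For every pair of index intervals $I,J$, project the testing data on the corresponding loadings and compute the largest sample canonical correlation. Its null law is that of the spectral norm of an $|I|\times|J|$ block of a Haar orthogonal matrix of order $n_1$. Reject $H_{0,st}$ if any of these statistics exceeds its upper $\alpha/(k_0n^4)$ null quantile.

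### 3.2 Test B: Weighted Spectral Testing

Let $L=\lceil\log n\rceil$. Let $\mathcal F_v$ be the set of weight vectors on the sample components of region $v$ that are constant on each of at most $L$ disjoint index intervals, take values in $\{1/L,\dots,1\}$ there, and vanish elsewhere. Then $\log|\mathcal F_v|=O(\log^2n)$. For $f\in\mathcal F_s$ and $f'\in\mathcal F_t$, define
$$T^B(f,f')=\|\mathrm{diag}(f)\,\hat\Upsilon\,\mathrm{diag}(f')\|,$$
where $\|\cdot\|$ is the spectral norm. Under $H_{0,st}$, the matrix $\hat\Upsilon$ is a block of a Haar orthogonal matrix of order $n$, up to irrelevant signs. Reject if some $T^B(f,f')$ exceeds its upper $\alpha/(|\mathcal F_s||\mathcal F_t|)$ null quantile.

### 3.3 Family-Wise Error Rate Control

These null laws follow from the invariance of each $X_v$ under rotations of the scans, and they contain no unknown parameters. Both tests therefore have level at most $\alpha$ in finite samples, for all within-region covariances. Running either at level $\alpha/\binom p2$ on every pair of regions controls the family-wise error rate at $\alpha$.

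## 4. Theory

All limits are taken as $n\to\infty$. We call a sequence *superlogarithmic* if it eventually exceeds every fixed power of $\log n$.

The *mixing number* $w_{v,i}(n)$ of component $i$ is the unique root $w\ge1$ of
$$\sum_{k=1}^{V_v}\frac{\lambda_{v,k}^2}{n(\lambda_{v,k}-\lambda_{v,i})^2+w\lambda_{v,i}^2}=1.\tag{1}$$
Put $W_v(n)=\max_{i\le q}w_{v,i}(n)$, which is nonincreasing in $n$. Lemmas 2 and 3 below show that the mixing number measures how many sample components share a population component.

We use two conditions.

**(C1)** For $v=s,t$, we have $V_v\le n^{C}$ for a constant $C$, and $\sum_k\min(1,\lambda_{v,k}/\lambda_{v,q})=o(n)$.

Condition (C1) says that the effective dimension at the level of the $q$-th eigenvalue is small compared with $n$. It does not restrict eigengaps or condition numbers, and it allows $V_v\gg n$.

**(C2)** For $v=s,t$, the eigenvalues are the first $V_v$ terms of a fixed strictly decreasing sequence with $k\log(\lambda_{v,k}/\lambda_{v,k+1})\to\gamma_v>1$. Also $2q\le V_v\le n^C$, $q\to\infty$ and $q=o(n)$.

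Condition (C2) includes $\lambda_{v,k}=k^{-\gamma_v}$ and implies (C1). Under (C2), the left side of (1) is of order $1/w+i/(nw)^{1/2}$ for $1\le w\le n$. Hence
$$w_{v,i}(n)\asymp1+i^2/n.\tag{2}$$

### 4.1 Asymptotic Properties for Test A

**Theorem 1.** Assume (C1). For every $\beta>0$ there are constants $k_0$ and $C$ such that, if
$$n\rho^2\ge C\big[\{W_s(n/C)+\log^5n\}\{W_t(n/C)+\log^5n\}\big]^{1/2},$$
then Test A has power at least $1-\beta-o(1)$, uniformly over $\mathcal U(\rho)$.

For the lower bound, let $\Pi(\rho)$ be the supremum of the minimum power over $\mathcal S(\rho)$, taken over all tests based on $(X_s,X_t)$ that have level $\alpha$ for the given spectra and all $U_s,U_t$. Write $\underline W_v=W_v(16n)$.

**Theorem 2.** Assume (C1). Then $\Pi(\rho)\to\alpha$ in each of the following cases:

(a) $\underline W_s$ and $\underline W_t$ are superlogarithmic, and $n\rho^2=o\{(\underline W_s\underline W_t)^{1/2}\}$;

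(b) $n\rho^2=o\{(\underline W_s\underline W_t)^{1/2}/\log^4n\}$;

(c) $q\to\infty$ and $n\rho^2\le(4-\epsilon)\log q$ for a fixed $\epsilon>0$.

Thus the minimax separation over $\mathcal U$ is
$$(W_sW_t)^{1/4}\,n^{-1/2}.$$
For superlogarithmic mixing numbers, this holds up to constant factors in the separation and the sample size. Otherwise it holds up to additional logarithmic factors.

### 4.2 Asymptotic Properties for Test I

**Theorem 3.** Assume (C1), $\rho<1$ and $1+n\rho^2=o(\underline W_s\underline W_t/\log^9n)$. Under some sequence of laws in $\mathcal S(\rho)$, the statistic $T^I$ differs by $o_P(1)$ from a variable with its null law. In particular, the power of Test I is at most $\alpha+o(1)$.

Up to logarithms, Test I therefore needs $n\rho^2$ of order at least $W_sW_t$, while Test A needs only the square root of this. Under (C2), Test I has trivial worst-case power for every $\rho<1$ once $q\ge n^{3/4}\log^3n$.

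### 4.3 Asymptotic Properties for Test B

**Theorem 4.** Assume (C2), and define $\rho_*$ in the following two regimes:
$$\begin{aligned}
&\text{(i) } q^2\log q=o(n):&&\rho_*=2\Big(\frac{\log q}{n}\Big)^{1/2};\\
&\text{(ii) } q^2/n\text{ is superlogarithmic}:&&\rho_*=\frac{\sqrt2\,\pi}{(\gamma_s\gamma_t)^{1/2}}\cdot\frac qn .
\end{aligned}$$
Fix $\epsilon\in(0,1)$. In both regimes, $\Pi\{(1-\epsilon)\rho_*\}\to\alpha$. Uniformly over $\mathcal S\{(1+\epsilon)\rho_*\}$, the power of Test I tends to one in regime (i), and the power of Test B tends to one in regime (ii).

In regime (i), estimating the components costs nothing to first order. In regime (ii), it changes the rate, and the number of scans needed to detect a correlation $\rho$ is proportional to $q/\rho$.

### 4.4 Asymptotic Properties for the Multiple Testing Procedure

**Corollary 1.** At level $\alpha/\binom p2$, Theorem 1 remains true if $\log p\le\log^4n$. The conclusion for Test B in Theorem 4 remains true if $\log p=o(q^2/n)$.

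In regime (ii), a correction for the whole network therefore leaves even the constant in the boundary unchanged.

## 5. Discussion

The difficulty of detecting a connection between principal components depends on how many neighbors PCA mixes with each of them. Once this number is large, an optimal test must pool evidence over adjacent sample components.

The results have some limits. The exact constants are attained for single connections, while over the full class $\mathcal U$ we prove only the rate. Theorem 4 omits a crossover range $q=n^{1/2+o(1)}$. Test A computes polynomially many statistics, but Test B computes $\exp\{O(\log^2n)\}$. Finally, we assume independent Gaussian scans and do not assess power numerically.

## Appendix: Proof of Main Theorems

We argue along arbitrary sequences of alternatives and pass to subsequences freely. "Whp" means with probability tending to one. We write $x\lesssim y$ if $x\le y\log^Cn$ for some constant $C$. The region index is dropped, and primes refer to region $t$.

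We use two standard Gaussian bounds. First, for $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ (Davidson and Szarek, 2001). Second, a Gaussian sample covariance matrix satisfies
$$E\|\hat\Sigma-\Sigma\|\le C\big\{(\|\Sigma\|\,\mathrm{tr}\,\Sigma/n)^{1/2}+\mathrm{tr}\,\Sigma/n\big\}\tag{3}$$
(Koltchinskii and Lounici, 2017).

Fix a component $i\le q$ and rescale so that $\lambda_i=1$. Let $\xi_k$ be the columns of $Z$, and let $K=n^{-1}\sum_k\lambda_k\xi_k\xi_k^T$ have eigenvalues $d_1\ge\dots\ge d_n$. Take the singular value decomposition
$$Z\Lambda^{1/2}=\sqrt n\,\hat ZD^{1/2}\hat U^T$$
with uniformly random signs, and complete $\hat Z$ at random to an orthogonal matrix. Then $\hat Z$ is Haar and independent of $(D,\hat U)$. Put
$$a=\hat Z^T\xi_i/|\xi_i|,\qquad y=\hat U^Te_i .$$
The unit vector $a$ is proportional to $D^{1/2}y$, padded with zeros. Let $b$ be the corresponding vector for component $j$ of region $t$.

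### A.1 Mixing of components

For $z=E+\mathrm i\eta$ with $\eta>0$, let $m=n^{-1}\mathrm{tr}(K-z)^{-1}$ and $\omega=\omega(z)=-1/m$. Define
$$p_k=\frac{\eta^2}{(d_k-E)^2+\eta^2},\qquad N=\sum_{k=1}^np_k=\frac{n\eta\,\mathrm{Im}\,\omega}{|\omega|^2}.$$
We also need the deterministic functions
$$H(\omega)=\omega+\frac\omega n\sum_k\frac{\lambda_k}{\omega-\lambda_k}=\omega+\frac1n\sum_k\Big(\lambda_k+\frac{\lambda_k^2}{\omega-\lambda_k}\Big),\qquad S(\omega)=\frac1n\sum_k\frac{\lambda_k^2}{|\omega-\lambda_k|^2}.$$
They satisfy $\mathrm{Im}\,H=(1-S)\,\mathrm{Im}\,\omega$.

In this subsection we assume $V\le n^C$ and $\sum_k\min(1,\lambda_k)=o(n)$, as implied by (C1). Then $w_i(cn)=o(n)$ for every fixed $c>0$. Indeed, the terms of (1) with $\lambda_k\notin[1/2,2]$ sum to $o(1)$, and each of the other $o(n)$ terms is at most $4/w$.

**Lemma 1.** Whp, uniformly over all $z$ with $N\ge\log^4n$,
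$$\sum_k\frac{a_k^2}{d_k-z}=\frac{1+o(1)}{1-\omega},\qquad\sum_ka_k^2p_k=(1+o(1))\frac{|\omega|^2}{|\omega-1|^2}\cdot\frac Nn.\tag{4}$$
If in addition $|\omega|\ge1/2$ or $V\le n$, then
$$S(\omega)\le1+o(1),\qquad H(\omega)=z+o(\mathrm{Im}\,\omega).\tag{5}$$

*Proof.* Let $K_k=K-\lambda_k\xi_k\xi_k^T/n$, $G_k=(K_k-z)^{-1}$, $m_k=\xi_k^TG_k\xi_k/n$ and $\omega_k=-1/m_k$. The coordinates $g_l$ of $\xi_k$ in the ordered eigenbasis of $K_k$ are independent standard normals. By Bernstein's inequality, whp
$$\Big|\sum_{l\in I}(g_l^2-1)\Big|\le C|I|^{1/2}\log n$$
for all $k$ and all index intervals $I$.

For a decreasing nonnegative sequence $h_1,h_2,\dots$ placed on consecutive indices, summation by parts then bounds $|\sum h_l(g_l^2-1)|$ by $C\log n\sum h_ll^{-1/2}\le C|h|\log^{3/2}n$. The same holds for increasing sequences. The real and imaginary parts of the eigenvalues of $G_k$ each split into at most four monotone pieces of constant sign. Hence, simultaneously for all $z$,
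$$|nm_k-\mathrm{tr}\,G_k|\le C\|G_k\|_F\log^{3/2}n.$$

The rank-one bound $|\mathrm{tr}\,G_k-nm|\le1/\eta$ gives $\|G_k\|_F^2\le(N+1)/\eta^2$. Since $\mathrm{Im}\,m=N/(n\eta)$, we obtain $m_k-m=o(\mathrm{Im}\,m)$. Therefore $\omega_k-\omega=o(\mathrm{Im}\,\omega)$, uniformly in $k$.

The Sherman–Morrison formula gives $\xi_k^T(K-z)^{-1}\xi_k/n=1/(\lambda_k-\omega_k)$. Taking $k=i$ and using $|\xi_i|^2\sim n$ proves (4). Multiplying instead by $\lambda_k/n$ and summing gives
$$z=\omega+\frac\omega n\sum_k\frac{\lambda_k}{\omega_k-\lambda_k},\qquad\text{so}\qquad|H(\omega)-z|\le o(\mathrm{Im}\,\omega)\cdot\frac1n\sum_k\frac{|\omega|\lambda_k}{|\omega-\lambda_k|^2}.$$
In the last factor, the terms with $\lambda_k\ge|\omega|/2$ contribute at most $2S(\omega)$. The others contribute at most $(4/n)\sum_k\min(1/2,\lambda_k/|\omega|)=O(1)$. Taking imaginary parts gives $1-S\ge-o(1)(1+S)$, and (5) follows. ∎

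**Lemma 2.** Let $\bar w=w_i(n/4)+\log^5n$ and $\tau_0=2(\bar w/n)^{1/2}$. Whp,
$$\omega\{H(1+\mathrm i\tau)\}=1+\mathrm i\tau+o(\tau)\quad\text{uniformly in }\tau\ge\tau_0.\tag{6}$$
Moreover, there is a deterministic interval with endpoints $1+o(1)$ such that, whp, the set $I$ of indices $k$ with $d_k$ in this interval satisfies $|I|\le9\bar w$ and $|a_I|^2\ge0.4$.

*Proof.* Put $\omega_\tau=1+\mathrm i\tau$ and $z_\tau=H(\omega_\tau)$. By (1), $S(\omega_\tau)\le1/4$, so $3\tau/4\le\mathrm{Im}\,z_\tau\le\tau$.

Suppose $\omega=\omega(z_\tau)$ satisfies $|\omega-\omega_\tau|\le\tau/4$. Then $|\omega|\ge3/4$ and $N\ge cn\min(1,\tau^2)\ge\log^4n$. Also
$$|H(\omega)-H(\omega_\tau)|=|\omega-\omega_\tau|\,\Big|1-\frac1n\sum_k\frac{\lambda_k^2}{(\omega-\lambda_k)(\omega_\tau-\lambda_k)}\Big|\ge\tfrac23|\omega-\omega_\tau|.$$
So (5) improves the supposition to $|\omega-\omega_\tau|=o(\tau)$. The supposition holds for all sufficiently large $\tau$, and continuity in $\tau$ proves (6).

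Now write $z_{\tau_0}=E+\mathrm i\eta$. By (4) and (6), $\sum_ka_k^2p_k\ge0.7$ and $N\le(4+o(1))\bar w$. Since $p_k\ge1/2$ exactly when $|d_k-E|\le\eta$, the interval $[E-\eta,E+\eta]$ has the required count and mass.

Finally, $E=1+o(1)$. In the first expression for $H$, the $o(n)$ terms with $\lambda_k\ge1/2$ contribute $o(1)$ by Cauchy–Schwarz and $S\le1/4$. Each other summand has modulus at most $2\lambda_k$. ∎

**Lemma 3.** Whp, $\max_ka_k^2\le5\log^4n/w_i(4n)$.

*Proof.* We have $a_k=0$ when $d_k=0$, and the positive eigenvalues are almost surely simple. For $d_k>0$, take $E=d_k$ and choose $\eta$ so that $N=\log^4n$. If $|\omega-1|^2\le w_i(4n)/(4n)$, then (1) gives $S(\omega)\ge2$, contradicting (5). Hence $|\omega|^2/|\omega-1|^2\le(4+o(1))n/w_i(4n)$. Now use (4) and $p_k=1$. ∎

### A.2 Tools for the lower bounds

We call component $i$ *$\kappa$-hidden* if the following holds, possibly after deleting some other columns of $Z$ and recomputing $(D,\hat U,a)$. There is a $\sigma$-field $\sigma(D)\subset\mathcal G\subset\sigma(D,\hat U)$ such that, whp,
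$$E\{e^{u\langle a,\tilde a\rangle}\mid\mathcal G\}\le e^{\kappa u^2/2}\quad\text{for all real }u.$$
Here $\tilde a$ is a conditionally independent copy of $a$.

**Lemma 4.** Let $w=o(n)$ be superlogarithmic and $\theta=(w/n)^{1/2}$. Suppose that $V=o(n)$ and $V\lesssim w$, and that $\max_k|\lambda_k-1|$ is both $o(1)$ and $\lesssim\theta$. Write
$$z=1+\theta x,\qquad\omega(z)=1+\theta\zeta(x),\qquad d_k=1+\theta x_k.$$
Let $F$ be a fixed bounded Lipschitz function and $B$ a constant. Suppose that, whp, $|\zeta(x)|^{-2}\le F(\mathrm{Re}\,x)$ whenever $N\ge\log^4n$, and $\sum_ka_k^2F(x_k)\le B$. Then component $i$ is $\{(B+o(1))/w\}$-hidden.

*Proof.* **Step 1: masses of short blocks.** Whp, $d_k=1+o(1)$ and $|x_k|\lesssim1$ for all $k\le V$. Thus $y_k^2=(1+o(1))a_k^2$. The argument of Lemma 3 gives $a_k^2\lesssim1/w$.

Take $\mathrm{Im}\,x=h=w^{-0.95}$, with $\mathrm{Re}\,x$ within distance one of $[x_V,x_1]$. If $N\ge\log^4n$, then (5) and Cauchy–Schwarz give $|\omega-z|\le C(V/n)^{1/2}+\eta$. Therefore $N\lesssim wh=w^{0.05}$ in all cases, and every interval of length $h$ contains $\lesssim w^{0.05}$ of the points $x_1,\dots,x_V$.

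Use (4) when $N\ge\log^4n$ and the bound on $a_k^2$ otherwise. This gives
$$w\sum_ka_k^2p_k\le\{F(\mathrm{Re}\,x)+o(1)\}\sum_{k\le V}p_k+\log^Cn.\tag{7}$$
The zero eigenvalues, which contribute $O(wh^2)$ to $N$, are absorbed in the last term.

Partition the line into intervals $J$ of length $w^{-0.9}$, called blocks, and discard the empty ones. Let $n_J$ be the number of $k\le V$ with $x_k\in J$, so that $n_J\lesssim w^{0.1}$. Put $\mu_J=\sum_{x_k\in J}y_k^2$.

The integral $(\pi h)^{-1}\int_Jp_k\,d\,\mathrm{Re}\,x$ differs from $1\{x_k\in J\}$ by at most $C\min\{1,h/\mathrm{dist}(x_k,\partial J)\}$. These errors sum over $k$ to $\lesssim w^{0.05}$. Integrating (7) therefore gives, for any $x_J\in J$,
$$w\mu_J\le\{F(x_J)+o(1)\}n_J+O(w^{0.06}).$$
Consequently
$$\sum_{J:\,n_J\ge w^{0.08}}\frac{\mu_J^2}{n_J}\le\frac{B+o(1)}w.\tag{8}$$
The remaining blocks contain $\lesssim w^{0.98}$ indices in total.

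**Step 2: most blocks are almost uniformly rotated.** Given $D$, the matrix $\hat U$ has Haar density proportional to $\exp\{-\frac n2\mathrm{tr}(D\Omega)\}$, where $\Omega=\hat U^T\Lambda^{-1}\hat U$.

Let $\mathcal G_0$ be generated by $D$ and by the span of the columns of $\hat U$ in each block. Given $\mathcal G_0$, the rotations within blocks are independent, with Haar densities proportional to $e^{\Phi_J}$. Here
$$\Phi_J=-\tfrac n2\mathrm{tr}(D_J^0\Omega_{JJ}),$$
and $D_J^0$ is the traceless part of $D_{JJ}$. Let $M_J$ be the maximum of $|\Phi_J|$ over rotations of the block.

Traceless symmetric matrices form an irreducible representation of the orthogonal group, of dimension at most $n_J^2$. By Schur orthogonality and Cauchy–Schwarz, $\Phi_J$ has Haar mean zero and Haar variance at least $M_J^2/n_J^2$. Tilting by $e^{\tau\Phi_J}$ with $0\le\tau\le1/M_J$ reduces the variance by a factor of at most $e^2$. Integrating the tilted variance over $\tau\in[0,1]$ gives
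$$E(\Phi_J\mid\mathcal G_0)\ge e^{-2}\min(M_J,M_J^2)/n_J^2.\tag{9}$$

On the other hand, exchanging columns $k$ and $l$ in the density of $\hat U$ shows that $(d_k-d_l)E(\Omega_{kk}-\Omega_{ll}\mid D)\le0$. Thus $E(\Omega_{kk}\mid D)$ is monotone in $k$. Its oscillations over the blocks sum to at most the spectral range of $\Lambda^{-1}$, which is $\lesssim\theta$. It follows that, whp,
$$\sum_JE(\Phi_J\mid D)\lesssim n\cdot\max_Jn_J\cdot\theta w^{-0.9}\cdot\theta\lesssim w^{0.2}.$$
By (9), the conditional expected number of blocks with $M_J>1/\log n$ is $\lesssim w^{0.4}$. Whp these blocks contain at most $w^{0.6}$ indices.

**Step 3: the overlap.** Call a block regular if $n_J\ge w^{0.08}$ and $M_J\le1/\log n$. Obtain $\mathcal G$ from $\mathcal G_0$ by revealing, up to sign, every column of $\hat U$ outside the regular blocks. Each such column contributes a factor $\cosh(uy_k^2)\le e^{u^2y_k^4/2}$ to the conditional moment generating function of $\langle y,\tilde y\rangle$. The sum of $y_k^4$ over these columns is $\lesssim w^{-1.02}$.

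On a regular block, the direction of $y_J$ is symmetric and has density at most $1+o(1)$ relative to the uniform law. Hence
$$E\{e^{u\langle y_J,\tilde y_J\rangle}\mid\mathcal G\}\le1+(1+o(1))\big(e^{u^2\mu_J^2/(2n_J)}-1\big)\le e^{(1+o(1))u^2\mu_J^2/(2n_J)}.$$
Multiplying over blocks and using (8) gives the claimed bound for $\langle y,\tilde y\rangle$.

Finally, the coordinate signs are conditionally uniform, so
$$E\{e^{u\langle a,\tilde a\rangle}\mid\mathcal G\}=E\Big\{\prod_k\cosh(ua_k\tilde a_k)\,\Big|\,\mathcal G\Big\}.$$
Since $|a_k|\le(1+o(1))|y_k|$, the bound transfers to $a$. ∎

**Lemma 5.** Suppose components $i$ and $j$ of the two regions are $\kappa$-hidden and $\kappa'$-hidden, and $\rho\to0$. Draw $U_s$ and $U_t$ independently, Haar on the retained coordinates and equal to the identity on the others. Let $P_0$ and $P_1$ be the resulting laws of the data under $\Upsilon=0$ and $\Upsilon=\rho e_ie_j^T$.

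If $\limsup n\rho^2(\kappa\kappa')^{1/2}<1$, then $P_1$ is contiguous to $P_0$. If $n\rho^2(\kappa\kappa')^{1/2}\to0$, their total variation distance tends to zero.

*Proof.* The deleted columns carry no information. Under both hypotheses, the observed loadings $U\hat U$ are uniform and independent of $(Z,Z')$. It therefore suffices to compare the laws of $(\hat Z,\hat Z',\mathcal G,\mathcal G')$.

Let $\Psi_n$ be the moment generating function of one coordinate of a uniform unit vector in $\mathbb R^n$. The Bessel product formula states that
$$\Psi_n(x)=\prod_l(1+c_lx^2),\qquad c_l>0,\quad\sum_lc_l=\frac1{2n}.\tag{10}$$
Put $O=\hat Z^T\hat Z'$, $\hat r=a^TOb$ and $\tilde\rho=\rho/(1-\rho^2)$. Define a law $Q$ for the latent variables by its density with respect to the null,
$$\ell=e^{n\tilde\rho\hat r}/\Psi_n(n\tilde\rho).$$

We first replace the alternative by $Q$. Under the alternative, the likelihood ratio given the two norms has the same form as $\ell$, with $\tilde\rho|\xi_i||\xi_j'|$ in place of $n\tilde\rho$. By (10), $(\log\Psi_n)''\le1/n$. The expected conditional Kullback–Leibler divergence from $Q$ is thus at most
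$$\tilde\rho^2E(|\xi_i||\xi'_j|-n)^2/(2n)=O(\rho^2).$$
The joint law of the two norms has $\chi^2$-divergence $\sum_{k\ge1}\rho^{4k}$ from the product law, by its Laguerre expansion (Kibble, 1941). So the alternative and $Q$ are $o(1)$ apart in total variation. Under $Q$, the variables $(D,\hat U,D',\hat U')$ have their null law.

Now take conditionally independent copies, and put $r=\langle a,\tilde a\rangle$ and $r'=\langle b,\tilde b\rangle$. The matrix $ab^T+\tilde a\tilde b^T$ has singular values $\sigma_\pm=\{(1\pm r)(1\pm r')\}^{1/2}$. Exposing two columns of the Haar matrix $O$ in turn gives
$$E_O(\ell\tilde\ell)\le\frac{\Psi_n(n\tilde\rho\sigma_+)\,\Psi_{n-1}(n\tilde\rho\sigma_-)}{\Psi_n(n\tilde\rho)^2}.$$

For $x=o(n)$ we have $\Psi_{n-1}(x)\le(1+o(1))\Psi_n(x)$. Indeed, the coordinate density in dimension $n$ is at least $(1-u^2)^{1/2}$ times that in dimension $n-1$, and the tilted laws concentrate at $u=0$. By (10), $\log\Psi_n(\sqrt x)$ is concave with derivative in $[0,1/(2n)]$. As $\sigma_+^2+\sigma_-^2=2+2rr'$, it follows that
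$$E_O(\ell\tilde\ell)\le(1+o(1))\,e^{n\tilde\rho^2|rr'|}.$$

Restrict to the events in $\mathcal G$ and $\mathcal G'$ on which the sub-Gaussian bounds hold. Integrating first over $r$ and then over $r'$ gives
$$E(e^{x|rr'|}\mid\mathcal G,\mathcal G')\le2(1-x^2\kappa\kappa')^{-1/2}\qquad\text{for }x^2\kappa\kappa'<1.$$
So the truncated likelihood ratio has mean $1-o(1)$ and bounded second moment, which proves contiguity. If $n\rho^2(\kappa\kappa')^{1/2}\to0$, apply the last display at $x=(4\kappa\kappa')^{-1/2}$ and use Jensen's inequality. The second moment is then at most $1+o(1)$, which proves the second claim. ∎

### A.3 Tools for the power analysis

**Lemma 6.** Consider a single connection $\Upsilon_{ij}=\rho\in(0,1)$. We can couple $O=\hat Z^T\hat Z'$ with a Haar matrix $O^0$, independent of $(D,\hat U,D',\hat U')$, so that the following hold. For index sets $I,J$ of size $o(n)$ determined by $D$ and $D'$,
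$$\|O_{IJ}-O^0_{IJ}-\rho\,a_Ib_J^T\|=o_P(\rho)+O_P(n^{-1/2}).\tag{11}$$
With $\delta_n=(\log n/n)^{1/2}$,
$$\max_{k,l}|O_{kl}-O^0_{kl}|=O_P\big\{(\rho+n^{-1/2})(|a|_\infty+\delta_n)(|b|_\infty+\delta_n)\big\}.\tag{12}$$

*Proof.* The likelihood ratio of $(Z,Z')$ depends only on $|\xi_i|$, $|\xi_j'|$ and $\hat r$. Given $(D,\hat U,D',\hat U',\hat r)$, the matrix $O$ is therefore Haar conditioned on $a^TOb=\hat r$. Also $\hat r=\rho+O_P(n^{-1/2})$.

Write $O^0b=r_0a+(1-r_0^2)^{1/2}e$, where $e$ is a unit vector orthogonal to $a$. Put $\varphi=\arcsin\hat r-\arcsin r_0$ and
$$O=\{\mathrm{Id}+\sin\varphi\,(ae^T-ea^T)+(\cos\varphi-1)(aa^T+ee^T)\}\,O^0.$$
This matrix satisfies $a^TOb=\hat r$. Its law is invariant under the stabilizers of $a$ and $b$, which act transitively on that level set. Hence it has the required conditional law.

We have $\sin\varphi=\rho+O_P(n^{-1/2})$. In Euclidean norm, $e=O^0b+O_P(n^{-1/2})$ and $(O^0)^Te=b+O_P(n^{-1/2})$. The vectors $O^0b$ and $(O^0)^Ta$ are uniform on the sphere. Their restrictions to $I$ and $J$ have norm $o_P(1)$, and their largest entries are $O_P(\delta_n)$. Expanding the product gives both claims. ∎

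**Lemma 7.** Consider a single connection of size $\rho$, and let $w=o(n)$ be superlogarithmic. Suppose there are finitely many disjoint index intervals $I_k$, determined by $D$, and positive constants $\nu_k,\mu_k$ with
$$|I_k|/w\to_P\nu_k,\qquad|a_{I_k}|^2\ge\mu_k-o_P(1).$$
Suppose the same holds in region $t$. Put $\chi=\sum_k\mu_k^2/\nu_k$, define $\chi'$ likewise, and let $\vartheta^2=n\rho^2/w$. If $\liminf\vartheta^4\chi\chi'>1$, then the power of Test B tends to one, even at a level $e^{-o(w)}$.

*Proof.* Choose $\sigma>0$ with
$$\sigma^4\chi\chi'<1<\sigma^2\chi\chi'\liminf\vartheta^2.$$
Put $\delta_k=\sigma\mu_k/\nu_k$ and $\bar\delta=\sum_k\nu_k\delta_k$, and likewise with primes. Let $P$ be diagonal with value $1/\delta_k+\bar\delta'$ on $I_k$. Let $P'$ be diagonal with value $1/\delta_k'+\bar\delta$ on $I_k'$.

After rescaling, $P^{-1/2}$ and $P'^{-1/2}$ are within a factor $1+o(1)$ of weights used by Test B. It thus suffices to study
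$$T=(n/w)^{1/2}\|P^{-1/2}O_{IJ}P'^{-1/2}\|,\qquad I=\textstyle\bigcup_kI_k,\quad J=\bigcup_kI'_k .$$
Generate the columns of $O^0$ in $J$ by orthonormalizing a Gaussian matrix. Except with probability $e^{-cw}$, the matrix $(n/w)^{1/2}O^0_{IJ}$ is then within $o(1)$ in norm of a matrix $G$ with independent $N(0,1/w)$ entries.

**The null value.** Let $g,g'$ be independent standard Gaussian vectors. By the Sudakov–Fernique inequality,
$$E\|P^{-1/2}GP'^{-1/2}\|\le w^{-1/2}E\sup\,(|v|\,g^Tu+|u|\,g'^Tv),$$
where the supremum is over $u^TPu=v^TP'v=1$. The right side converges to the maximum of
$$|v|\sum_k\nu_k^{1/2}|u_{I_k}|+|u|\sum_k\nu_k'^{1/2}|v_{I_k'}|.$$
This is at most one, because $2\nu_k^{1/2}|u_{I_k}||v|\le|u_{I_k}|^2/\delta_k+\nu_k\delta_k|v|^2$, and likewise with primes.

Equality would force $|u|^2=\sigma^2\chi|v|^2$ and $|v|^2=\sigma^2\chi'|u|^2$, which our choice of $\sigma$ excludes. By Gaussian concentration, the null value of $T$ is at most $1-c$ except with probability $e^{-c'w}$. Hence the critical value is at most $1-c$.

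**The alternative.** If $\vartheta\to\infty$, then $T\to_P\infty$ by (11). Otherwise, by (11), it suffices to show that $\|P^{-1/2}(G+\vartheta a_Ib_J^T)P'^{-1/2}\|\ge1$ whp. By the null bound, the matrix
$$M=\begin{pmatrix}P&-G\\-G^T&P'\end{pmatrix}$$
is whp positive definite with bounded inverse.

Let $\tau_k$ and $\tau_k'$ be the averages of the diagonal of $M^{-1}$ over $I_k$ and $I_k'$. Put $\bar\tau=\sum_k\nu_k\tau_k$, and likewise with primes. Apply the Schur complement formula to each diagonal entry. The resulting Gaussian quadratic form concentrates about a normalized partial trace, which changes by $O(1/w)$ when the deleted row is restored. This gives
$$1/\tau_k=1/\delta_k+\bar\delta'-\bar\tau'+o_P(1),\qquad1/\tau'_k=1/\delta'_k+\bar\delta-\bar\tau+o_P(1).$$

At any limit point, $\tau_k-\delta_k=\tau_k\delta_k(\bar\tau'-\bar\delta')$, and symmetrically. So all the differences $\tau_k-\delta_k$ and $\tau_k'-\delta_k'$ have the same sign. If they were negative, summing would give
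$$1=\Big(\sum_k\nu_k\tau_k\delta_k\Big)\Big(\sum_k\nu'_k\tau'_k\delta'_k\Big)<\sigma^4\chi\chi'<1.$$
Thus $\tau_k\ge\delta_k-o_P(1)$ and $\tau_k'\ge\delta_k'-o_P(1)$.

Put $\mathbf a=(a_I,0)$ and $\mathbf b=(0,b_J)$. The law of $G$ is invariant under independent rotations within the intervals, so
$$\mathbf a^TM^{-1}\mathbf b=o_P(1),\qquad\mathbf a^TM^{-1}\mathbf a=\sum_k|a_{I_k}|^2\tau_k+o_P(1)\ge\sigma\chi-o_P(1),$$
and likewise for $\mathbf b$. Therefore, whp,
$$\frac{\det\{M-\vartheta(\mathbf{ab}^T+\mathbf{ba}^T)\}}{\det M}\le1-\vartheta^2\sigma^2\chi\chi'+o_P(1)<0.$$
The perturbed matrix is not positive definite, which is the required norm bound. ∎

### A.4 Proofs of the theorems

**Proof of Theorem 1.** Choose $i,j\le q$ with $|\Upsilon_{ij}|\ge\rho$, and apply Lemma 2 to one training part. In population eigencoordinates, let $c$ be the projection of $e_i$ on the loadings indexed by $I$. Whp,
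$$c_i=|c|^2\ge0.4-o(1),\qquad c^T\hat\Sigma c=(1+o(1))|c|^2.$$
Applying (3) to the covariance $\Lambda(\Lambda+\mathrm{Id})^{-1}$ gives $|c^T(\hat\Sigma-\Lambda)c|\le o(1)(c^T\Lambda c+|c|^2)$. So the unit vector $u=\Lambda^{1/2}c/|\Lambda^{1/2}c|$ has $u_i\ge0.6$ whp. The paired training part gives an independent unit vector $u'$ with $u_j'\ge0.6$ whp.

Changing the signs of all coordinates of $u$ other than the $i$-th preserves its joint law with $I$. The same holds for $u'$ and $j$. Use this symmetry first for $(\Upsilon u')_i$ and then for $u^T\Upsilon u'$. With probability at least $1/4-o(1)$, we obtain $|u^T\Upsilon u'|\ge0.36\rho$. Take $k_0$ with $(3/4)^{k_0}\le\beta$. This event then occurs for some pair of training parts with probability at least $1-\beta-o(1)$.

Condition on such a pair. We have $|I|\le9\bar w$ and $|J|\le9\bar w'$, where $\bar w,\bar w'$ are computed at sample size $n_0$. By symmetry assume $\bar w\ge\bar w'$. Orthonormalizing an $n_1\times|J|$ Gaussian matrix shows that the null canonical correlation $R$ satisfies
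$$n_1R^2\le(|I|^{1/2}+C\bar w'^{1/2})^2\le|I|+C'(\bar w\bar w')^{1/2},$$
except with probability $4e^{-\bar w'}$. This bounds the critical value.

Under the alternative, regress the variate defined by $u'$ on the $|I|$ projected variables of region $s$. Its population multiple correlation $\varrho$ is at least $0.36\rho$. Splitting the response into its best linear predictor and independent noise gives
$$n_1R^2\ge|I|+(1+o_P(1))\,n_1\varrho^2+O_P(|I|^{1/2}).$$
This exceeds the critical value whp when the constant in the theorem is large enough. ∎

**Proof of Theorem 2.** Choose $i$ and $j$ attaining $\underline W_s$ and $\underline W_t$. If $\mathcal G$ reveals $D$ and all columns of $\hat U$ up to sign, then $\langle a,\tilde a\rangle$ is a sum of independent terms $\pm a_k^2$. By Lemma 3, component $i$ is $\{5\log^4n/w_i(4n)\}$-hidden. Lemma 5 then gives (b).

For (a), let $w=w_i(16n)$. By Lemma 5, it suffices to show that component $i$ is $(17/w)$-hidden. The preceding bound does this when $w_i(4n)\ge w\log^4n$.

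Otherwise, retain only the components with $4n(\lambda_k-1)^2\le w_i(4n)$. By (1) at sample size $4n$, there are at most $3w_i(4n)$ of them. Each deleted term of (1) at sample size $16n$ is at most half the corresponding term at $4n$. So the retained terms at $16n$ sum to at least $1/2$. For the retained spectrum, this gives $S(\omega)\ge4$ whenever $|\omega-1|\le\frac14(w/n)^{1/2}$. By (5), Lemma 4 applies with $F\equiv B=16$.

For (c), we may assume $n\rho^2=(4-\epsilon)\log q$. Reveal $U_s$ and $U_t$, and choose $(i,j)$ uniformly. As in Lemma 5, replace each alternative by the law with density $\ell_{ij}$. Under that law,
$$\log\ell_{ij}=(1+o_P(1))\,n\rho^2/2 .$$
Under the null, the variables $\ell_{ij}1\{\ell_{ij}\le q^{2-\epsilon/4}\}$ therefore have mean $1-o(1)$. They are pairwise independent by rotation invariance, so their average has variance at most $q^{-\epsilon/4}$. Hence the mixture likelihood ratio tends to one in $L^1$. ∎

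**Proof of Theorem 3.** Place the connection at the indices attaining $\underline W_s$ and $\underline W_t$. By Lemma 3 and (12),
$$\max_{k,l}|O_{kl}-O^0_{kl}|=O_P\Big\{\frac{(\rho+n^{-1/2})\log^4n}{(\underline W_s\underline W_t)^{1/2}}\Big\}=o_P\{(n\log n)^{-1/2}\}.$$
Since $\max_{k,l}|O^0_{kl}|=O_P\{(\log n/n)^{1/2}\}$, replacing $O$ by $O^0$ changes $T^I$ by $o_P(1)$. Shifting the critical value by $o(1)$ changes the Bonferroni bound by a factor $1+o(1)$. ∎

**Proof of Theorem 4(i).** The lower bound is Theorem 2(c).

For the power, let $\Delta$ be diagonal with entries $|\lambda_k-1|+1/i$. Under (C2), $\Delta^{-1}\Lambda$ has norm $O(i)$ and trace $O(i\log(ei))$. By (3),
$$\|\Delta^{-1/2}(\hat\Sigma-\Lambda)\Delta^{-1/2}\|=o_P(1).$$
Consider the circle $|z-1|=c/i$ for a small fixed $c$. On it, a Neumann series shows that the resolvent of $\Lambda+\tau(\hat\Sigma-\Lambda)$ exists for all $\tau\in[0,1]$ whp, and differs from that of $\Lambda$ by $o_P(i)$. So the circle encloses $d_i$ alone, and contour integration gives $y_i^2\to_P1$.

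Since $c$ is arbitrary, $a_i^2\to_P1$. Likewise $b_j^2\to_P1$. By (11),
$$|\hat\Upsilon_{ij}|=(1+o_P(1))|\Upsilon_{ij}|+O_P(n^{-1/2}),$$
so Test I rejects whp. ∎

**Proof of Theorem 4(ii).** For $i\asymp q$, put $w=i^2/(\gamma^2n)$ and $\theta=(w/n)^{1/2}$. Then $w=o(q)$, and for every fixed $A$,
$$\lambda_k=1+\theta\{(i-k)/w+o(1)\}\quad\text{uniformly for }|k-i|\le Aw.\tag{13}$$
Let $w_s$ and $w_t$ be the values of $w$ at $i=q$, so that $n\rho_*^2=2\pi^2(w_sw_t)^{1/2}$. Let $\phi(x)=1/(x^2+\pi^2)$. This is a Cauchy density with $\int\phi^2=1/(2\pi^2)$.

**Lower bound.** Take $i\sim q$ and retain the components with $|k-i|\le Aw$, where $A$ is large. Constants in this part do not depend on $A$. We use the notation of Lemma 4.

Suppose $N\ge\log^4n$ and $|\zeta|\le A^{1/2}$. If $\mathrm{Im}\,\zeta\le1$, then (13) gives $S(\omega)\ge2$, contradicting (5). So $\mathrm{Im}\,\zeta>1$, and (5) and (13) give
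$$x=\zeta+\int_{-A}^A\frac{du}{\zeta-u}+o(1)=\zeta-\mathrm i\pi+O(A^{-1/2}).$$
Including the case $|\zeta|>A^{1/2}$, we conclude that
$$|\zeta(x)|^{-1}\le|x+\mathrm i\pi|^{-1}+CA^{-1/2}\qquad\text{whenever }N\ge\log^4n.$$

We may therefore take $F=\phi+C'A^{-1/2}$ in Lemma 4. At $x=\mathrm i\pi$ we have $N\asymp w$ for fixed $A$, so (4) gives
$$\sum_ka_k^2\phi(x_k)=\frac1\pi\mathrm{Im}\sum_k\frac{a_k^2}{x_k-\mathrm i\pi}\le\frac{1+o(1)}{\pi|\zeta(\mathrm i\pi)|}\le\frac1{2\pi^2}+CA^{-1/2}.$$
Thus component $i$ is $\kappa$-hidden with $\kappa=(1+C''A^{-1/2})/(2\pi^2w_s)$, and the same holds in region $t$. For $\rho=(1-\epsilon)\rho_*$ and large $A$, Lemma 5 gives contiguity.

Since $w=o(q)$, this construction can be repeated on any fixed number $M$ of disjoint pairs of retained sets, with all centers $\sim q$ and at most $q$. Place the connection in one pair chosen at random. Under the null, the likelihood ratio is an average of $M$ independent variables of mean one, which are uniformly integrable by contiguity. Its $L^1$ distance from one vanishes as $n\to\infty$ and then $M\to\infty$. Hence $\Pi\{(1-\epsilon)\rho_*\}\to\alpha$.

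**Power.** We now use the full spectrum. First suppose $i\asymp q$. Locally uniformly in the upper half-plane,
$$S(1+\theta\zeta)\to\int\frac{du}{|\zeta-u|^2}=\frac{\pi}{\mathrm{Im}\,\zeta}.$$
Indeed, (13) handles $|k-i|\le Aw$, the other terms with $i/2\le k\le2i$ contribute $O(1/A)$, and the rest contribute $O(i/n)$.

An analytic function is determined by its imaginary part up to a real constant. So there are real numbers $E_0$ with
$$H(1+\theta\zeta)=E_0+\theta\{\zeta-\mathrm i\pi+o(1)\}.$$
Write $\omega(E_0+\theta x)=1+\theta\zeta(x)$ and $d_k=E_0+\theta x_k$. The functions $\zeta(\cdot)$ map the upper half-plane into itself, so they form a normal family. By (2) and (6), every limit equals $x+\mathrm i\pi$ on a half-line, and hence everywhere. Together with (4), this gives
$$\mathrm{Im}\,\frac1w\sum_k\frac1{x_k-x}\to_P\pi+\mathrm{Im}\,x,\qquad\sum_k\frac{a_k^2}{x_k-x}\to_P\frac{-1}{x+\mathrm i\pi}.$$

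Therefore $w^{-1}\sum_k\delta_{x_k}$ converges vaguely to Lebesgue measure; the term $\mathrm{Im}\,x$ represents mass at infinity. Also $\sum_ka_k^2\delta_{x_k}$ converges weakly to the law with density $\phi$. Partition a long interval finely. This yields index intervals as in Lemma 7 for which $w\sum_k\mu_k^2/|I_k|$ has a limit as close as we wish to $1/(2\pi^2)$. Note that $w\le w_s$.

If instead $i=o(q)$, then (2) and Lemma 2 give an index interval of size $o(w_s)$ with mass at least $0.4$. Enlarge it to size $\lceil0.1w_s\rceil$. It then has $\mu^2/|I|\ge1/w_s$.

In either case, for any fixed $\delta>0$ we obtain intervals with
$$\sum_k\frac{\mu_k^2}{|I_k|}\ge\frac{1-\delta}{2\pi^2w_s}\quad\text{whp},$$
and likewise in region $t$. A connection of size $\rho\ge(1+\epsilon)\rho_*$ satisfies $n^2\rho^4\ge(1+\epsilon)^4(2\pi^2)^2w_sw_t$. For small $\delta$, Lemma 7 applies with the common scale $q^2/n$. ∎

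**Proof of Corollary 1.** The null bounds in the proofs of Theorem 1 and Lemma 7 fail with probability at most $\exp(-c\log^5n)$ and $\exp(-cq^2/n)$, respectively. They therefore still bound the critical values at the stated levels. ∎
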